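# Typical conditioning of convex piecewise linear stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro, Homem-de-Mello and Kim attached a condition number $\kappa$ to a convex piecewise linear stochastic program with finitely many scenarios. They argued that a sample of size proportional to $\kappa$ recovers the exact optimal solution. In the worst case the constant of proportionality grows at least linearly with the number $m$ of variables. We prove that this factor disappears for typical cost vectors. Suppose that the feasible set is a polytope, the scenario costs are $L$-Lipschitz, and the linear part of the cost has a log-concave density whose logarithm is $(1/\rho)$-Lipschitz. Then a sample of size $O(\kappa+m^2+L^2/\rho^2)$ gives the exact solution with any prescribed probability, and the implied constant depends only on that probability. Moreover, above an explicit threshold on the sample size, the Large Deviations bound holds on average over the cost, with its exact exponent and with the number of directions replaced by 2. The threshold involves only $m$, $L/\rho$, the confidence level and the sharpness of the solution relative to $L$. For totally unimodular recourse with integer data we deduce an a priori sample size that does not depend on the number of scenarios.

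**Key words.** stochastic programming – sample average approximation – condition number – large deviations – smoothed analysis – mixed discriminants

## 1. Introduction

We study the family of stochastic programs

$$\operatorname*{Min}_{x\in S}\ f(x)-c^Tx,\qquad f(x):=\mathbb E_P[h(x,\boldsymbol\xi)], \tag{1.1}$$

indexed by a cost vector $c\in\mathbb R^m$. Given an i.i.d. sample $\boldsymbol\xi^1,\dots,\boldsymbol\xi^N$ from $P$, the sample average approximation (SAA) of (1.1) is

$$\operatorname*{Min}_{x\in S}\ \frac1N\sum_{i=1}^N h(x,\boldsymbol\xi^i)-c^Tx. \tag{1.2}$$

The following assumptions are in force throughout.

(A1) Each $h(\cdot,\xi)$ is convex, piecewise linear and $L$-Lipschitz on $\mathbb R^m$.

(A2) The set $S\subset\mathbb R^m$ is a bounded polyhedron with more than one point.

(A3) The support $\Xi$ of $P$ is finite.

For almost every $c$, problem (1.1) has a unique solution $x_0$. We write "$\widehat x_N=x_0$" if $x_0$ is also the unique solution of (1.2), and "$\widehat x_N\ne x_0$" otherwise. Shapiro and Homem-de-Mello [16] and Shapiro, Homem-de-Mello and Kim [17] showed that

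$$\Pr(\widehat x_N\neq x_0\mid c)\le \ell\, e^{-N\beta}. \tag{1.3}$$

Here $\ell$ is the number of directions along which optimality of $x_0$ has to be tested, and $\beta$ is the Cramér rate of the worst direction. In [17] the rate is approximated by $1/(2\kappa)$, where the condition number $\kappa$ is the largest squared coefficient of variation of the directional derivatives. The main thesis of [17] is that the required sample size is about proportional to $\kappa$.

The bound (1.3) does not establish this thesis, because $\ell$ can be exponential in $m$ and can grow with the number of scenarios. Nevertheless, several of the numerical estimates in [17] are computed with $\ell=1$. Covering arguments remove the number of scenarios, but they multiply the sample size by the dimension [15, Section 5.3]. The more recent bounds of Carmon, Livni and Yehudayoff [6] and of Liu and Tong [11] weaken or remove the dependence on dimension for approximate solutions. They are expressed through Lipschitz constants or norms of subgradients, rather than the variance in one direction. In terms of $\kappa$, a factor $m$ is unavoidable in the worst case, however large $\kappa$ is (see Section 4).

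We show that this worst case is exceptional in every family (1.1). To this end we let the cost be random.

(A4) The vector $c$ is independent of the sample. Its law $\gamma$ has a log-concave density $\varphi$, and $\log\varphi$ is $(1/\rho)$-Lipschitz on $\mathbb R^m$.

An example is $\varphi(c)\propto\exp(-\|c-\bar c\|/\rho)$ with arbitrary $\bar c$. A normal law with covariance $\varsigma^2I$ is within total variation distance $\epsilon$ of a law satisfying (A4) with $1/\rho=O(\sqrt{m+\log(1/\epsilon)}/\varsigma)$. To see this, continue its exponent linearly outside a ball, as in [8]. Put

$$M:=m+2L/\rho .$$

Theorem 1 states that a sample of size $O(\kappa+M^2)$ suffices at any fixed confidence level. Thus the dimension enters only through an additive term. Theorem 2 states that, on average over $c$ and above an explicit threshold for $N$, the number $\ell$ in (1.3) can be replaced by 2. Theorem 3 bounds the typical value of $\kappa$ when the possible solutions are well separated. It addresses the question raised in [17] of whether problems with very many scenarios can be well conditioned.

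Random perturbations are known to improve the conditioning of deterministic problems. Examples are the isolation lemma [12], the results of Beier and Vöcking [3] and Friedlander [10] for discrete problems, and the smoothed analysis of Renegar's condition number [9]. Theorem 3 is in that tradition. Theorems 1 and 2 do not assert that $\kappa$ is small. They assert that $\kappa$ controls the sample size, whatever its value.

The proofs compare the sets of costs for which a given point solves (1.1) and (1.2). These sets are Minkowski sums. We parametrize them by sums of gradient maps, an idea found in Alesker, Dar and Milman [1]. The link between their volumes and random determinants is familiar from the theory of zonoids [18]. Conditioning on at most $m$ sample points recalls the arguments of Calafiore and Campi [5] and of Chen and Luedtke [7].

We denote by $\|\cdot\|$ the Euclidean norm, by $T_S(x)$ and $N_S(x)$ the tangent and normal cones, and by $h'_\xi(x,d)$ the directional derivative of $h(\cdot,\xi)$. The empirical distribution is $P_N$, and $\Pr$ refers to the joint law of $c$ and the sample. Constants in $O(\cdot)$ are absolute unless stated otherwise. The concentration inequalities that we use can be found in [4].

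## 2. Condition number and sample size

For $x\in S$ and a distribution $Q$ on $\Xi$, let

$$C(Q):=N_S(x)+\sum_{\xi\in\Xi}Q(\xi)\,\partial h(x,\xi).$$

The point $x$ solves (1.1), with $P$ replaced by $Q$, if and only if $c\in C(Q)$. By piecewise linearity, it is the only solution if and only if $c$ is an interior point of $C(Q)$.

We call $C:=C(P)$ a *cell* if it has interior points. The cells are the domains of linearity of the polyhedral function $c\mapsto\max_{x\in S}\{c^Tx-f(x)\}$. Hence there are finitely many of them, and they tile $\mathbb R^m$ face to face.

Fix a cell, and let $d_1,\dots,d_\ell$ be the unit outer normals of its facets. Put

$$\eta_j(\xi):=h'_\xi(x,d_j),\quad p_j:=\mathbb E\,\eta_j,\quad \sigma_j^2:=\mathbb V\mathrm{ar}\,\eta_j,\quad \Lambda_j(\theta):=\log\mathbb E\,e^{\theta(p_j-\eta_j)}.$$

For every $Q$ we have

$$C(Q)=\{c:\ d_j^Tc\le \mathbb E_Q\eta_j,\ j=1,\dots,\ell\}. \tag{2.1}$$

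Indeed, the support function of $C(Q)$ equals $\mathbb E_Q h'_{\boldsymbol\xi}(x,\cdot)$ on $T_S(x)$ and is infinite elsewhere. The normal cones of $C$ cover $T_S(x)$, and each is generated by some of the $d_j$. On each of these cones $f'(x,\cdot)$ is linear, so its convex summands $h'_\xi(x,\cdot)$ are linear too. It is therefore enough to test the generators. In particular, the $d_j$ have property (B) of [17].

**Definition 1.** *For $c$ in the interior of the cell, let $\mu_j:=p_j-d_j^Tc>0$ and*

$$\kappa:=\max_j\frac{\sigma_j^2}{\mu_j^2},\qquad \beta:=\min_j\ \sup_{\theta\ge0}\,[\theta\mu_j-\Lambda_j(\theta)],\qquad \mu:=\min_j\mu_j .$$

These are the condition number and the exponent of [17], and the sharpness constant of $x_0$. All three are functions of $c$.

**Theorem 1.** *Suppose that* (A1)–(A4) *hold.*

(i) *For every $N$ and every $b\ge e$,*

$$\Pr\big(\widehat x_N\ne x_0\ \text{ and }\ N\ge b\kappa\big)\le\frac{\log b}{\sqrt b}+\frac{2M}{\sqrt N}.$$

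(ii) *Let $\alpha\in(0,1)$. With probability at least $1-\alpha$, we have $\widehat x_N=x_0$ for all $N\in\{1,2,4,8,\dots\}$ such that*

$$N\ge (14/\alpha)^2\big(M+\sqrt\kappa\,\log(2/\alpha)\big)^2 .$$

Let us make two remarks before the proof. First, adding directions can only increase $\kappa$, so the theorem remains true if $\kappa$ is defined by a supremum over all feasible directions. Second, the order $\kappa$ cannot be reduced. The Berry–Esseen theorem, applied to a direction attaining $\kappa>0$, gives

$$\Pr(\widehat x_N\ne x_0\mid c)\ge\Phi\big(-\sqrt{N/\kappa}\big)-\frac{L}{\mu\sqrt{\kappa N}},$$

where $\Phi$ is the standard normal distribution function. Thus, when $L/\mu$ is small compared with $\kappa$, a sample of size about $\kappa$ fails with probability bounded away from zero.

We now prove Theorem 1, working in one cell at a time. Let $F_j(Q)$ be the face of $C(Q)$ exposed by $d_j$. We write $|C(Q)|:=\gamma(C(Q))$, and $|F_j(Q)|$ for the integral of $\varphi$ over $F_j(Q)$ with respect to $(m-1)$-dimensional measure. Put

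$$v:=|C|,\qquad a_j:=|F_j(P)|/v,\qquad \Gamma:=\sum_j a_j\sigma_j,\qquad \Delta_j:=\mathbb E_{P_N}\eta_j-p_j .$$

**Proposition 1.** *For all $u\in\mathbb R^\ell$,*

$$\gamma\{c:\ d_j^Tc\le p_j+u_j\ \text{for all } j\}\le v\exp\Big(\sum_j a_ju_j\Big). \tag{2.2}$$

*Proof.* By Prékopa's theorem [13], marginals of log-concave functions are log-concave. Hence the left side $\Psi(u)$ is log-concave in $u$. It is positive near $0$.

The hyperplane of the $j$th facet meets the interior of the polyhedron defined by the other inequalities. The weighted area of the parallel sections of that polyhedron is log-concave, and hence continuous at this hyperplane. Consequently $\partial\Psi/\partial u_j(0)=va_j$. A concave function that has all partial derivatives at an interior point of its domain is differentiable there. So $\log\Psi$ lies below its tangent plane at $0$. □

Taking $u_j=-\sigma_j/\sqrt k$ in (2.2), we obtain

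$$\gamma\{c\in C:\ \kappa\le k\}\le v\,e^{-\Gamma/\sqrt k},\qquad k>0. \tag{2.3}$$

Proposition 1 limits how far the sampled cell $C(P_N)$ extends beyond $C$. It does not limit how much of $C$ is lost, since a facet of negligible area may cut deeply into $C$. To control the loss we need a formula for volumes.

Let $F(Q)$ stand for either $C(Q)$ or $F_j(Q)$. Let $Z$ be $\mathbb R^m$ or $d_j^\perp$, respectively, and let $n:=\dim Z$. We have $F(Q)=F^0+\sum_\xi Q(\xi)F^\xi$, where $F^0$ and $F^\xi$ are the sets $N_S(x)$ and $\partial h(x,\xi)$, or their faces exposed by $d_j$. With $\Pi$ denoting Euclidean projection, define for $z\in Z$

$$G_\xi(z):=\Pi_{F^0}(z)+\Pi_{F^\xi}(z),\qquad G_Q:=\mathbb E_QG_{\boldsymbol\xi}.$$

The projection onto a polyhedron $F$ is piecewise affine. It is the gradient of the convex function $z\mapsto\max_{y\in F}\{z^Ty-\|y\|^2/2\}$, whose conjugate has domain $F$. Therefore, up to a translation orthogonal to $Z$, the map $G_Q$ is the gradient of a convex function on $Z$ whose conjugate has domain $F(Q)$. It follows that $G_Q$ maps $Z$ into $F(Q)$, and that almost every point of $F(Q)$ has exactly one preimage [14, Theorems 23.5 and 25.5].

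The derivative $H_\xi(z)$ of $G_\xi$ exists almost everywhere and is a symmetric positive semidefinite $n\times n$ matrix. With $H_Q:=\mathbb E_QH_{\boldsymbol\xi}$, the change of variables formula gives

$$|F(Q)|=\int_Z\varphi(G_Q(z))\det H_Q(z)\,dz. \tag{2.4}$$

For $n=0$ the determinant is 1 and the integral is evaluation at $0$.

We apply (2.4) to $Q_\lambda:=(1-\lambda)P+\lambda P_N$, where $0\le\lambda\le1$. Recall that the mixed discriminant $\mathcal D$ is the symmetric multilinear form with $\mathcal D(H,\dots,H)=\det H$. It is nonnegative on positive semidefinite matrices [2]. Writing $H^i:=(1-\lambda)H_P+\lambda H_{\boldsymbol\xi^i}$, we have

$$\det H_{Q_\lambda}=\sum_{I=(i_1,\dots,i_n)}J_I,\qquad J_I:=N^{-n}\,\mathcal D(H^{i_1},\dots,H^{i_n})\ge0, \tag{2.5}$$

where $I$ runs over $\{1,\dots,N\}^n$. Each $J_I$ depends on at most $m$ sample points. We denote conditional expectation given these points by $\mathbb E_I$. Finally, let

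$$V:=G_{P_N}-G_P,\qquad B(\lambda):=\int_Z\varphi(G_P)\,\mathbb E\det H_{Q_\lambda}\,dz,\qquad \nu:=M/\sqrt N .$$

Since $G_{Q_\lambda}=G_P+\lambda V$, assumption (A4) gives

$$e^{-\|V\|/\rho}\le\varphi(G_{Q_\lambda})/\varphi(G_P)\le e^{\|V\|/\rho}. \tag{2.6}$$

**Proposition 2.** *Let $\nu\le1$. For all $z$, $I$ and $q\ge0$,*

$$\mathbb E_I\|V(z)\|/\rho\le\nu-\frac{m^2}{2N},\qquad \mathbb E_I\,e^{q\|V(z)\|/\rho}\le e^{q\nu+q^2\nu^2/8}. \tag{2.7}$$

*Moreover,*

$$B(\lambda)\ge(1-\nu)|F(P)|,\qquad \mathbb E|F(Q_\lambda)|\ge(1-\nu)\max\{B(\lambda),|F(P)|\}. \tag{2.8}$$

*Proof.* The term $\Pi_{F^0}$ cancels in $V$. Hence $V(z)$ is a centered average of $N$ independent vectors of norm at most $L$. Fixing at most $m$ of them gives $\mathbb E_I\|V\|\le 2mL/N+L/\sqrt N$. The first inequality follows, because

$$\frac{m^2}{2N}+\frac{2mL}{\rho N}+\frac{L}{\rho\sqrt N}\le\frac{\nu^2}2+\frac\nu2\le\nu .$$

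Changing one sample point changes $\|V\|/\rho$ by at most $M/N$. The bounded differences inequality then gives the second part of (2.7).

A fraction at least $1-m^2/(2N)$ of the tuples $I$ have distinct entries, and for these $\mathbb EJ_I=N^{-n}\det H_P$. Thus $B(\lambda)\ge(1-m^2/(2N))|F(P)|$. By (2.4)–(2.7) and $e^{-y}\ge1-y$, we also have $\mathbb E|F(Q_\lambda)|\ge(1-\nu+m^2/(2N))B(\lambda)$. These two bounds imply (2.8). □

For the rest of this section we take $F(Q)=C(Q)$. Define

$$X(\xi):=\sum_ja_j(\eta_j(\xi)-p_j),\qquad \pi(\xi):=\frac1v\int\varphi(G_P)\,\mathcal D(H_\xi,H_P,\dots,H_P)\,dz .$$

Let $Q$ be the mixture of $P$, with weight $1-y$, and the point mass at $\xi$, with weight $y$. Then $\|G_Q-G_P\|\le2yL$, so (2.2) and (2.4) give

$$e^{yX(\xi)}\ge\frac{|C(Q)|}{v}\ge e^{-2yL/\rho}\big[(1-y)^m+my(1-y)^{m-1}\pi(\xi)\big].$$

The outer expressions agree at $y=0$. Comparing their derivatives there, we obtain

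$$0\le m\,\pi(\xi)\le M+X(\xi). \tag{2.9}$$

**Proposition 3.** *For every $N$, we have $\mathbb E\,\gamma(C\setminus C(P_N))\le 2v\,(M+\Gamma)/\sqrt N$.*

*Proof.* We may assume that $(M+\Gamma)/\sqrt N\le1/2$. Let $U:=\sum_ja_j(\Delta_j)_+$. Since $\Delta_j$ is centered, $\mathbb EU\le\Gamma/(2\sqrt N)$. By (2.1) and (2.2), $\gamma(C\cup C(P_N))\le ve^U$. As $e^U-1\le2U$ for $U\le1$, inclusion–exclusion gives

$$\gamma(C\cap C(P_N))\ge|C(P_N)|\,\mathbf 1\{U\le1\}-2vU. \tag{2.10}$$

Let $\mathbb E^*$ be expectation under the law of $(z,\boldsymbol\xi^1,\dots,\boldsymbol\xi^N)$ that has density

$$v^{-1}\varphi(G_P(z))\,\mathcal D\big(H_{\xi^1}(z),\dots,H_{\xi^m}(z)\big)$$

with respect to $dz\otimes P^N$. This is a probability law by (2.4). Under it, each of the first $m$ sample points has density $\pi$ with respect to $P$. The remaining points are i.i.d. from $P$, independently of $z$ and of the first $m$ points.

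Keep only the tuples with distinct entries in (2.5), and use the symmetry of $U$ and $V$ in the sample. By (2.6), (2.7) and the inequality $e^{-y}\mathbf 1\{U\le1\}\ge1-y-U$ for $y\ge0$,

$$\mathbb E\big[|C(P_N)|\mathbf 1\{U\le1\}\big]\ge v\Big(1-\frac{m^2}{2N}\Big)\mathbb E^*\big[e^{-\|V\|/\rho}\mathbf 1\{U\le1\}\big]\ge v(1-\nu-\mathbb E^*U).$$

Let $Y:=\sum_ja_j(\eta_j-p_j)_+$. Then $X\le Y$, and $\mathbb EY^2\le\Gamma^2$ by Minkowski's inequality. Separating the first $m$ points and using (2.9), we find

$$\mathbb E^*U\le\frac{\Gamma}{2\sqrt N}+\frac{\mathbb E[m\pi Y]}{N}\le\frac{\Gamma}{2\sqrt N}+\frac{M\Gamma+\Gamma^2}{N}\le\frac{\Gamma}{\sqrt N}.$$

Hence the expectation of the left side of (2.10) is at least $v(1-\nu-2\Gamma/\sqrt N)$. □

*Proof of Theorem 1.* For $c\in C$, the event $\widehat x_N\ne x_0$ coincides almost surely with $c\notin C(P_N)$.

For (i), suppose first that $\Gamma/\sqrt N\le\log b/(2\sqrt b)$. By Proposition 3, the cell then contributes at most $v(\log b/\sqrt b+2\nu)$. Otherwise, by (2.3) with $k=N/b$, it contributes at most $v/\sqrt b$. Since the masses $v$ sum to one, (i) follows.

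For (ii), by (2.3) the costs in $C$ with $\sqrt\kappa\log(2/\alpha)<\Gamma$ have measure at most $v\alpha/2$. The sum of the bounds of Proposition 3 over all powers of two $N\ge(14/\alpha)^2(M+\Gamma)^2$ is at most

$$\frac{2v\alpha}{14\,(1-2^{-1/2})}<\frac{v\alpha}2 .$$

It remains to sum over the cells. □

## 3. Estimation of sample sizes

Theorem 1 measures the noise in each direction by its variance, and its dependence on $\alpha$ is polynomial. We now obtain logarithmic dependence, with the exact exponent.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Suppose that* (A1)–(A4) *hold, and let*

$$\tau:=\max\big\{1/\beta,\ KM^2,\ KM^{1/2}(L/\mu)^{3/2}\big\}.$$

*Then, for every $N$ and every $t\ge1$,*

$$\Pr\big(\widehat x_N\ne x_0\ \text{ and }\ N\ge t\,\tau\big)\le2e^{-t}. \tag{3.1}$$

Thus, for any fixed $N$ and $\alpha\le1/2$, the probability that the rule

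$$N\ge\tau\log(2/\alpha) \tag{3.2}$$

is satisfied while the SAA problem fails to identify $x_0$ is at most $\alpha$.

To compare (3.2) with [17], note that Bernstein's inequality gives $1/\beta\le2\kappa+4L/(3\mu)$. If a direction attaining $\mu$ has standard deviation at least $\sigma_0>0$, then $L/\mu\le(L/\sigma_0)\sqrt\kappa$. In that case

$$\tau\le2\kappa+O\big(M^2+M^{1/2}(L/\sigma_0)^{3/2}\kappa^{3/4}\big).$$

For large $\kappa$, the rule (3.2) therefore asks for about $2\kappa\log(2/\alpha)$ sample points. This is the estimate (3.11) of [17] with $\ell$ replaced by an absolute constant.

Theorem 2 also gives a bound for individual costs. Fix $N$ and put $T:=N/\tau$. Summing (3.1) over integers $t\ge1$ with weights $e^{t+1}/t^2$ shows that the integral of $\Pr(\widehat x_N\ne x_0\mid c)\,e^T/T^2$ over $\{T\ge1\}$ is at most $9$. By Markov's inequality, outside a set of costs of measure at most $\epsilon$, which may depend on $N$,

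$$\Pr(\widehat x_N\ne x_0\mid c)\le(9/\epsilon)\,T^2e^{-T}\qquad\text{whenever }T\ge1 .$$

Here $T=N\beta$ as soon as $1/\beta$ is the largest term in the definition of $\tau$.

*Proof of Theorem 2.* Let $\delta>0$ be a small absolute constant and let $K:=\delta^{-6}$. We may assume that $N\ge tKM^2$, since otherwise the event in (3.1) is empty. Put

$$r:=t/N,\quad w:=M\sqrt r,\quad s:=\delta^{-1}w^{1/3}L\sqrt r,\quad \bar s:=L\sqrt{2r},\quad \varepsilon:=MLr/s=\delta w^{2/3}.$$

Since $w\le\delta^3$, we have

$$\nu\le w\le\varepsilon\le\delta^3,\qquad s\le\min\{\bar s,\rho\},\qquad \sqrt\varepsilon\,\bar s/s=\sqrt2\,\delta^{3/2}\le\delta. \tag{3.3}$$

The inequality $N\ge t\tau$ implies $\beta\ge r$ and $\mu\ge L(Kr)^{2/3}M^{1/3}\ge s$. We fix a cell and show that it contributes at most $(1+O(\delta))ve^{-t}$ to (3.1).

*Step 1: thresholds.* Call $u\ge s$ admissible for $j$ if $\theta u-\Lambda_j(\theta)\ge r$ for some $\theta\in[0,4r/u]$. We claim that $u\ge s$ is admissible whenever $\sup_{\theta\ge0}[\theta u-\Lambda_j(\theta)]\ge r$.

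Let $\theta=4r/u$, so that $L\theta\le4\varepsilon$. If $\Lambda_j'(\theta)\ge u$, the supremum is attained in $[0,\theta]$ and the claim holds. Suppose that $\Lambda_j'(\theta)<u$. Since $|\eta_j|\le L$, we have $|\Lambda_j'''|\le2L\Lambda_j''$. Together with $\Lambda_j(0)=\Lambda_j'(0)=0$, this gives

$$\Lambda_j(\theta)\le\tfrac12e^{2L\theta}\,\theta\Lambda_j'(\theta)\le\tfrac34\theta u .$$

Hence $\theta u-\Lambda_j(\theta)\ge r$, and the claim follows.

By Hoeffding's lemma $\Lambda_j(\theta)\le L^2\theta^2/2$, so $\bar s$ is admissible. The admissible set is closed. Let $s_j\in[s,\bar s]$ be its least element and $\theta_j$ a corresponding value of $\theta$. As $\Lambda_j\ge0$, we have $r/s_j\le\theta_j\le4r/s$.

On the event in (3.1), the cost belongs to

$$D:=\{c:\ p_j-d_j^Tc\ge s_j\text{ for all }j\}.$$

If $\sum_ja_js_j\ge t$, then $\gamma(D)\le ve^{-t}$ by (2.2), and there is nothing more to prove. We therefore assume that

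$$\sum_ja_js_j\le t,\qquad\text{and hence}\qquad a:=\sum_ja_j\le t/s. \tag{3.4}$$

*Step 2: moving from $P$ to $P_N$.* Let $A_j(\lambda):=|F_j(Q_\lambda)|$, and let $B_j(\lambda)$ be the quantity $B(\lambda)$ for this face.

Take $c\in D\setminus C(P_N)$, and let $\lambda$ be the last value for which $c\in C(Q_\lambda)$. By (2.1), there is a $j$ with $c\in F_j(Q_\lambda)$ and $-\lambda\Delta_j=p_j-d_j^Tc\ge s_j$. For fixed $j$, these faces lie in parallel hyperplanes that move at speed $|\Delta_j|$. Fubini's theorem gives

$$\gamma(D\setminus C(P_N))\le\sum_j\int_0^1(-\Delta_j)\,\mathbf 1\{-\Delta_j\ge s_j/\lambda\}\,A_j(\lambda)\,d\lambda. \tag{3.5}$$

*Step 3: separating the area of a face from its displacement.* For every tuple $I$,

$$\mathbb E_I\,e^{-N\theta_j\Delta_j}\le\exp\big(2mL\theta_j+N\Lambda_j(\theta_j)\big),\qquad 2mL\theta_j\le8\varepsilon .$$

For $u\ge s_j$ we have $\theta_ju-\Lambda_j(\theta_j)\ge r+\theta_j(u-s_j)\ge ru/s_j$. Consequently

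$$\mathbb E_I\mathbf 1\{-\Delta_j\ge u\}\le\exp(8\varepsilon-tu/s_j).$$

Apply Hölder's inequality with exponent $q=t/\delta$, and use (2.7). Since $q\nu^2=w^2/\delta\le\delta$, we obtain, with $t':=t-\delta$,

$$\mathbb E_I\big[e^{\|V(z)\|/\rho}\,\mathbf 1\{-\Delta_j\ge u\}\big]\le(1+O(\delta))\,e^{-t'u/s_j}.$$

Multiply by $\varphi(G_P)J_I$, take expectations, sum over $I$ and integrate over $z$. By (2.4)–(2.6),

$$\mathbb E\big[A_j(\lambda)\mathbf 1\{-\Delta_j\ge u\}\big]\le(1+O(\delta))\,B_j(\lambda)\,e^{-t'u/s_j},\qquad u\ge s_j .$$

We now use the identity $y\mathbf 1\{y\ge u_0\}=u_0\mathbf 1\{y\ge u_0\}+\int_{u_0}^\infty\mathbf 1\{y\ge u\}\,du$ in (3.5), with $u_0=s_j/\lambda$. This yields

$$\mathbb E\,\gamma(D\setminus C(P_N))\le(1+O(\delta))\int_0^1\Big(\frac1\lambda+\frac1{t'}\Big)e^{-t'/\lambda}\sum_js_jB_j(\lambda)\,d\lambda. \tag{3.6}$$

*Step 4: sampling creates little new area.* We show that, uniformly in $\lambda$,

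$$\sum_js_jB_j(\lambda)\le(1+O(\delta))\,vt. \tag{3.7}$$

The variable $X$ is centered, and $-M\le X\le2La$ by (2.9) and its definition. Hence $\mathbb EX^2\le2MLa\le2\varepsilon N$, and also $X/N\le2\varepsilon\le1$. Let $\bar X:=\mathbb E_{P_N}X=\sum_ja_j\Delta_j$. The inequality $e^y\le1+y+y^2$, valid for $y\le1$, gives $\mathbb Ee^{\lambda\bar X}\le e^{2\varepsilon}$.

Put $\vartheta:=\sqrt\varepsilon\,s/t$. By (3.3) and (3.4), both $\vartheta a$ and $\vartheta/\rho$ are at most $\sqrt\varepsilon$. Consider the prisms $F_j(Q_\lambda)+(0,\vartheta]d_j$. They lie outside $C(Q_\lambda)$. They are also pairwise disjoint, because a point of the $j$th prism differs from its projection onto $C(Q_\lambda)$ by a positive multiple of $d_j$. The prisms and $C(Q_\lambda)$ all lie in the set in (2.2) with $u_j=\lambda\Delta_j+\vartheta$. Therefore

$$|C(Q_\lambda)|+\vartheta e^{-\vartheta/\rho}\sum_jA_j(\lambda)\le v\,e^{\vartheta a+\lambda\bar X}.$$

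Taking expectations and using (2.8), we get

$$\vartheta e^{-\vartheta/\rho}(1-\varepsilon)\sum_jB_j(\lambda)\le v\big(e^{\vartheta a+2\varepsilon}-1+\varepsilon\big)=v\big(\vartheta a+O(\varepsilon)\big).$$

It follows that $\sum_jB_j(\lambda)\le va+O(v\sqrt\varepsilon\,t/s)$.

On the other hand, each difference $B_j(\lambda)-(1-\varepsilon)va_j$ is nonnegative by (2.8). Hence

$$\sum_js_jB_j(\lambda)\le v\sum_js_ja_j+\bar s\sum_j\big[B_j(\lambda)-(1-\varepsilon)va_j\big]\le vt+O\big(vt\sqrt\varepsilon\,\bar s/s\big).$$

By (3.3), this proves (3.7).

Finally, $(1/\lambda+1/t')e^{-t'/\lambda}$ is the derivative of $\lambda e^{-t'/\lambda}/t'$. So (3.6) and (3.7) give

$$\mathbb E\,\gamma(D\setminus C(P_N))\le(1+O(\delta))\,v\,\frac t{t'}\,e^{-t'}=(1+O(\delta))\,ve^{-t}.$$

Choose $\delta$ so that the factor is at most 2, and sum over the cells. □

The proof shows that 2 can be replaced by any number greater than 1, at the price of a larger $K$.

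## 4. Examples

We begin with an example showing that some costs must be excluded. Let $S=[-1,1]^m$, let $\boldsymbol\xi$ be uniform on $\{-1,1\}^m$, and let

$$h(x,\xi):=\epsilon\|x\|_\infty+\xi^Tx,\qquad c=0 .$$

Then $x_0=0$, and its cell is $\{\|c\|_1\le\epsilon\}$. For each of the $2^m$ facets, $\sigma_j=1$ and $\mu_j=\epsilon/\sqrt m$. Hence $\kappa=m/\epsilon^2$.

We have $\widehat x_N=x_0$ exactly when the sample mean $\bar\xi$ satisfies $\|\bar\xi\|_1<\epsilon$. By Khinchine's inequality $\mathbb E\|\bar\xi\|_1\ge m/\sqrt{2N}$, while $\mathbb V\mathrm{ar}\|\bar\xi\|_1\le m/N$. Chebyshev's inequality gives

$$\Pr(\widehat x_N=x_0\mid c=0)\le8/m\qquad\text{for all }N\le m\kappa/8 .$$

As $\epsilon\to0$, the Lipschitz constant stays bounded and $\kappa\to\infty$. Thus no additive term depending on $m$ and on a bound for $L$ can remove the factor $m$ for all costs.

We turn to the size of $\kappa$ itself. Call a point of $S$ a *vertex* if it is the unique solution of (1.1) for some $c$.

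**Theorem 3.** *Suppose that* (A1)–(A4) *hold, that $S$ lies in a ball of radius $R$, and that distinct vertices are at distance at least $\omega$. Put $\Theta:=LR/(\rho\omega)$. Then, for all $k>0$ and all $N$,*

$$\Pr(\kappa\ge k)\le\frac{6\Theta}{\sqrt k},\qquad \Pr(\widehat x_N\ne x_0)\le\frac{2M+4\Theta}{\sqrt N}.$$

*Proof.* Let $\bar x$ be the center of the ball. On the cell $C$ of a vertex $x$, the divergence theorem gives

$$\int_C(x-\bar x)^T\nabla\varphi\,dc=\sum_j(x-\bar x)^Td_j\,|F_j(P)| .$$

This also holds for unbounded cells, since a log-concave density decays exponentially. Each facet separates the cells of two vertices $x$ and $x'$, and $x'-x=\|x'-x\|d_j$. Summing over the cells and using $\|\nabla\varphi\|\le\varphi/\rho$, we get

$$\sum_{\text{facets }F}\|x'-x\|\,|F|\le R/\rho .$$

Therefore $\sum_{\text{cells}}v\sum_ja_j\le2R/(\rho\omega)$. As $\sigma_j\le L$, the second assertion follows from Proposition 3.

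If $\kappa\ge k$, then $\mu\le u:=L/\sqrt k$. So $c$ lies in an inward prism of height $u$ over a facet of its cell. These prisms have total measure at most $2Rue^{u/\rho}/(\rho\omega)=2e^{u/\rho}\Theta/\sqrt k$. This proves the first assertion when $u\le\rho$. When $u>\rho$ it is trivial, since $\omega\le2R$. □

As an application, consider a two-stage problem with

$$h(x,\xi)=\min\{q(\xi)^Ty:\ W(\xi)y=g(\xi)-T(\xi)x,\ y\ge0\}.$$

Assume that $h$ is finite everywhere, that $[W(\xi)\ T(\xi)]$ is totally unimodular, and that $g(\xi)$ is integer. Network recourse with integer supplies and capacities is the basic example. Assume also that $S$ is described by inequalities with coefficients in $\{0,\pm1\}$ and integer right-hand sides.

By total unimodularity, the set of $x$ for which a given second-stage basis is optimal is described by inequalities of the same kind. Hence every vertex is determined by $m$ independent equations of this kind. By Cramer's rule and Hadamard's inequality, its coordinates have a common denominator of at most $m^{m/2}$. A vertex therefore violates some defining equation of any other vertex by at least $m^{-m/2}$, and we may take $\omega=m^{-(m+1)/2}$.

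By Theorem 3, we have $\widehat x_N=x_0$ with probability at least $1-\alpha$ as soon as

$$N\ge\alpha^{-2}\big(2M+4m^{(m+1)/2}LR/\rho\big)^2. \tag{4.1}$$

The number of scenarios does not appear in (4.1), and the second stage enters only through $L$. This agrees qualitatively with the good conditioning reported in [17] for a network model with five first-stage variables and $4.5\times10^{25}$ scenarios.

Exponential growth of $\kappa$ with $m$ does occur in this class. Take $m=2n+1$ variables $u,x_1,x_1',\dots,x_n,x_n'$, where $n\ge3$, subject to

$$0\le u\le1,\qquad x_i=x_i',\qquad x_1+x_1'=1,\qquad x_{i+1}+x_{i+1}'=x_i .$$

Let $h:=|u-\sum_i\xi_ix_i|$, with $\boldsymbol\xi$ uniform on $\{0,1\}^n$. This is a recourse function with a single row. The constraints force $x_i=2^{-i}$, so we recover the median problem of [17] with $2^n$ atoms.

Suppose that the component of $c$ corresponding to $u$ lies in $[-1/2,1/2]$. In the direction of increasing $u$ we then have $\mu_j\le2^{1-n}$ and $|p_j|\le3/4$, so that $\sigma_j^2\ge7/16$. Hence $\kappa\ge4^n/10$ for almost all such costs.

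## 5. Conclusions

Under assumptions (A1)–(A4), the condition number of [17] controls the sample size needed for an exact solution, with no multiplicative loss in the dimension or in the number of scenarios. Above the threshold of Theorem 2, and on average over the cost, all directions together obey the Chernoff bound of the worst one up to a factor of 2. Two facts are responsible. By log-concavity, a cell with a large boundary contains few well conditioned costs. By the expansion (2.5), the area of a sampled facet is nearly independent of its displacement.

For totally unimodular recourse with integer data, and for fixed $m$, $L/\rho$ and $R$, adding scenarios cannot make a typical problem arbitrarily ill conditioned. Adding first-stage variables can.

The results concern random costs and do not certify a prescribed one. We do not know whether the terms $M^2$ and $M^{1/2}(L/\mu)^{3/2}$ are best possible. The proofs use independence of the sample points, so they do not cover Latin Hypercube sampling.
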